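\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Stopping early to reduce the cost of exact confidence intervals for a binomial proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
With $n$ trials, the expected length of the Clopper--Pearson interval exceeds that of good approximate intervals by about $1/n$. We ask how much of this cost remains if the experiment may stop before the $n$th trial. For plans that stop near $n$, the term $1/n$ is replaced by the probability of the observed stopping point under the uniform prior. A deterministic sawtooth boundary thereby reduces the cost to order $n^{-7/6}(\log n)^{1/3}$, while the interval stays exact, equal-tailed, nested and a function of the sufficient statistic. We prove that this order, including the logarithm, is optimal over all deterministic sampling plans and all exact equal-tailed intervals. For a desired expected length $d$, the number of extra trials that must be budgeted for exactness falls from $2/d$ to order $d^{-2/3}\log^{1/3}(1/d)$. We also find the optimal orders for simple and for randomised plans.
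\\[1.5mm] {\bf Keywords:} Binomial distribution; Clopper--Pearson interval; expected length; random walk; sample size; sampling plan.
\end{abstract}

\section{Introduction}
A confidence interval for a binomial proportion $p$ is exact if its coverage is never below the nominal level $1-\alpha$. Because the data are discrete, this guarantee has a price, which \citet{th14a} computed for the interval of \citet{cp34}. With $q=1-p$ and $z$ the upper $\alpha/2$ normal quantile, the expected length after $n$ trials is
\begin{equation}\label{fixed}
E_p(L_{CP})=2z(pq/n)^{1/2}+n^{-1}+O(n^{-3/2}).
\end{equation}
The Jeffreys, Wilson and Agresti--Coull intervals have the same expansion without the term $n^{-1}$ \citep{bcd02}. To reach expected length $d$, the exact interval therefore needs about $2/d$ more trials.

The known remedies change the analysis. One is to give up equal tails \citep{bs83,bl00}, which entails a loss of regularity: among strictly nested, equal-tailed exact intervals, that of Clopper and Pearson is the shortest \citep{tz17}. Another is to randomise the interval, either externally \citep{st50} or through the order of the observations \citep{ko87,dh14}. Two experiments with the same numbers of successes and failures can then give different intervals; see \citet{th14b}.

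Here we keep the analysis and change the design. Given a budget of $n$ trials, can the Clopper--Pearson interval be made shorter by sometimes leaving trials unused, and if so by how much? Exact limits after a given sequential design are well studied \citep{jt83,ll21}. So are stopping rules that adapt the sample size to the unknown variance \citep{fr10,cc13,ymm17}, and \citet{iy23} observed numerically that discreteness can give an exact sequential test a smaller maximum sample size than a fixed test. We have not found work that minimises the cost of exactness over designs.

Our first contribution is an extension of (\ref{fixed}) to sampling plans. It shows, for instance, that skipping the last trial whenever the number of successes so far is even lowers the cost from $1/n$ to $(1-pq)/n$. It also leads to a plan that removes the $n^{-1}$ term altogether, leaving a cost of order $n^{-7/6}(\log n)^{1/3}$.

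Our second contribution is a matching lower bound, valid for every deterministic plan and every exact equal-tailed interval. Its main ingredient is a sharp inequality limiting how thinly an arbitrary absorbing set can spread the exit distribution of a random walk.

Section \ref{plans} describes the plans and intervals. Section \ref{upper} treats expected length and the sawtooth plan, and Section \ref{lower} the least possible cost. Section \ref{disc} contains a discussion. The proofs are collected in an appendix.

\section{Binomial sampling plans and confidence methods}\label{plans}

\subsection{Sampling plans}
Let $S_t$ be the number of successes in the first $t$ of a sequence of independent Bernoulli$(p)$ trials. A \emph{plan of size $n$} is a stopping time $\tau\le n$, which may use external randomisation. The \emph{stopping point} $B=(\tau,S_\tau)$ is sufficient for $p$. For a possible value $b=(t,s)$ of $B$ we write $\hat p=\hat p(b)=s/t$ and $\hat q=1-\hat p$, and we let
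\[
\pi(b)=\int_0^1P_p(B=b)\,dp
\]
be its probability under the uniform prior.

A plan is \emph{deterministic} if $\tau$ is the first time that $(t,S_t)$ enters a fixed set. These are the plans of \citet{gms46}. Following them, we call a deterministic plan \emph{simple} if, for each $t$, the values of $S_t$ that are possible when $\tau>t$ are consecutive integers. Fixed samples, curtailed samples and the usual group sequential designs with one upper and one lower boundary are simple.

\subsection{The Clopper--Pearson interval of a plan}
By an interval we always mean a function $b\mapsto[p_L(b),p_U(b)]\subset[0,1]$ of the stopping point, with length $L=p_U-p_L\ge0$. It is \emph{exact and equal-tailed} if $P_\theta(p_U<\theta)\le\alpha/2$ and $P_\theta(p_L>\theta)\le\alpha/2$ for all $\theta$.

We call a total ordering $\preceq$ of the stopping points \emph{regular} if
\begin{itemize}
\item[(a)] changing failures into successes, with any external randomisation held fixed, never moves $B$ down, and
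\item[(b)] $b\preceq b'$ implies $\hat p(b)\le\hat p(b')+4/n$.
\end{itemize}
As in \citet{jt83}, the Clopper--Pearson limits are obtained by inverting the two one-sided tests:
\[
p_L(b)=\inf\{\theta:P_\theta(B\succeq b)>\alpha/2\},\qquad
p_U(b)=\sup\{\theta:P_\theta(B\preceq b)>\alpha/2\},
\]
where $\inf\emptyset=1$ and $\sup\emptyset=0$. This interval is exact and equal-tailed for every $n$. We denote its length by $L_{CP}$.

For a deterministic plan, (a) shows that the polynomial $\theta\mapsto P_\theta(B\preceq b)$ decreases strictly from 1 to 0 unless $b$ is the largest point. Hence the limits are continuous and strictly monotone in $\alpha$, apart from the limits 0 and 1 at the two extreme points, just as for a fixed sample.

Throughout, $\alpha\in(0,1)$ is fixed and $n$ is sufficiently large. The positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $\alpha$ and on the compact set or weight function under consideration. They never depend on $n$, the plan or the interval.

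\section{Shortening the exact interval}\label{upper}

\subsection{Expected length}
We begin with plans that leave at most $m$ trials unused.

\begin{theorem}\label{expansion}
Consider a plan with a regular ordering and $n-m\le\tau\le n$, where $1\le m\le\sqrt n$. Uniformly for $\hat p$ and $p$ in compact subsets of $(0,1)$,
\begin{align}
L_{CP}(b)&=2z(\hat p\hat q/n)^{1/2}+\pi(b)+O(mn^{-3/2}),\label{len}\\
E_p(L_{CP})&=2z(pq/n)^{1/2}+E_p\,\pi(B)+O(mn^{-3/2}).\label{elen}
\end{align}
\end{theorem}

For a fixed sample $\pi(b)=1/(n+1)$, and we recover (\ref{fixed}). The cost is thus reduced by any plan that divides the prior probability among more stopping points without discarding many trials. One trial is enough to make a difference.

\begin{corollary}\label{parity}
Let $\tau=n-1$ if $S_{n-1}$ is even and $\tau=n$ otherwise, and order the stopping points by $S_{n-1}$ and then by $S_\tau$. Then
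\[
E_p(L_{CP})=2z(pq/n)^{1/2}+(1-pq)n^{-1}+O(n^{-3/2}).
\]
\end{corollary}

The leading term of the cost in sample size becomes $2(1-pq)/d$. For $p=1/2$ and $d=0.05$ this is 30 rather than 40.

\subsection{The sawtooth plan}
A stopping point has small probability if the boundary near it is almost parallel to the drift of the walk, since most paths leading to it have then been stopped already. This suggests a boundary made of long, thin teeth that point towards the origin.

For an integer $m$ with $2\le m\le\sqrt n$, put
\[
t_0=n-m,\qquad W=(m\log m)^{1/2},\qquad v=W/(2m),\qquad Y_t=nS_t/t.
\]
The \emph{sawtooth plan} is
\begin{equation}\label{saw}
\tau=\min\{t\ge t_0:\ \operatorname{dist}(Y_t,W\mathbb Z)\le 2+v(t-t_0)\}.
\end{equation}
Since $vm=W/2$, we have $\tau\le n$.

A stopping point $(t,s)$ belongs to \emph{cell} $j$ if $y=ns/t\in[jW,(j+1)W)$. It is \emph{low} if $y-jW\le W/2$ and \emph{high} otherwise. We order the points by cell. Within a cell we use the stagewise ordering: first the low points by increasing $t$, then the high points by decreasing $t$, with ties broken by increasing $s$.

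\begin{theorem}\label{sawthm}
This ordering is regular, and $E_p\,\pi(B)=O\big(n^{-1}(\log m/m)^{1/2}\big)$ uniformly for $p$ in compact subsets of $(0,1)$. In particular, for $m=\lceil(n\log n)^{1/3}\rceil$,
\[
E_p(L_{CP})=2z(pq/n)^{1/2}+O\big(n^{-7/6}(\log n)^{1/3}\big).
\]
\end{theorem}

Through order $n^{-1}$, the exact interval is now as short as the Jeffreys interval computed from all $n$ trials. The plan depends on neither $p$ nor $\alpha$.

\section{The least possible cost}\label{lower}

\subsection{Lower bounds}
To exclude procedures tuned to a single value of $p$, we average over $p$. Fix a twice continuously differentiable probability density $w$ with compact support in $(0,1)$; the support may be as short as we please. The \emph{cost} of a plan and an interval is
\[
\Delta=\int_0^1\Big(E_p(L)-2z(pq/n)^{1/2}\Big)w(p)\,dp.
\]
We shall bound it in terms of
\[
\Gamma(p)=E_p(n-\tau)+n\sum_bP_p(B=b)^2.
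\]
The first term counts the unused trials. The second is $n$ times the probability that two independent runs of the experiment stop at the same point.

\begin{theorem}\label{reduction}
There is an interval $\Theta_1\subset(0,1)$, compact, of positive length and depending only on $w$, such that every plan of size $n$ and every exact equal-tailed interval satisfy
\[
n^{3/2}\Delta\ge c\int_{\Theta_1}\Gamma(p)\,dp-C.
\]
\end{theorem}

No ordering or monotonicity is assumed here. Next we show that the two terms of $\Gamma$ cannot both be small, however irregular the stopping set is.

\begin{theorem}\label{collision}
Uniformly for $p$ in compact subsets of $(0,1)$, every deterministic plan of size $n$ satisfies $\Gamma(p)\ge c\,(n\log n)^{1/3}$.
\end{theorem}

The law of $B$ is a discrete analogue of caloric measure, whose Hausdorff dimension on arbitrary domains was studied by \citet{bg21}. Theorem \ref{collision} concerns a second moment instead, and its proof is elementary.

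\subsection{The cost in expected length and sample size}
Let $\Delta_n$ be the infimum of $\Delta$ over all exact equal-tailed intervals and all plans of size $n$ in a given class. The following is our main result.

\begin{theorem}\label{main}
As $n\to\infty$,
\[
\Delta_n\asymp
\begin{cases}
n^{-1}&\text{for simple plans,}\\
n^{-7/6}(\log n)^{1/3}&\text{for deterministic plans,}\\
n^{-5/4}&\text{for all plans, including randomised ones.}
\end{cases}
\]
These orders are attained by the Clopper--Pearson interval with, respectively, a fixed sample, the sawtooth plan, and a sample size drawn uniformly from the $\lceil n^{1/4}\rceil$ largest possible values.
\end{theorem}

To convert this into sample sizes, let $R_w=\int(pq)^{1/2}w(p)\,dp$. The normal approximation prescribes $n_0(d)=4z^2R_w^2d^{-2}$ trials for an average expected length $d$. The smallest budget for an exact equal-tailed interval is
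\[
n(d)=\min\{n:\ 2zR_wn^{-1/2}+\Delta_n\le d\}.
\]

\begin{corollary}\label{size}
As $d\to0$, the increase $n(d)-n_0(d)$ is of exact order $d^{-1}$ for simple plans, $d^{-2/3}\log^{1/3}(1/d)$ for deterministic plans, and $d^{-1/2}$ for all plans.
\end{corollary}

\section{Discussion}\label{disc}

\subsection{How can fewer trials give a shorter interval?}
An analyst who had all $n$ outcomes could imitate any plan, but only by using the order of the outcomes. The gain therefore has the same source as that of the data-randomised interval of \citet{ko87}. The difference is that the order now acts through the design. Once sampling has ended, the interval depends only on the numbers of successes and failures, and it comes from the usual equal-tailed tests. Theorem \ref{main} measures the price of insisting on sufficiency and equal tails. It also shows that conventional sequential designs cannot improve the order of the cost, because they are simple.

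\subsection{Conclusions}
The cost $1/n$ in (\ref{fixed}) can be removed by a deterministic change of design, and what must remain is of order $n^{-7/6}(\log n)^{1/3}$. We have determined orders and not leading constants, and we have not studied the gain at particular sample sizes numerically. Our lower bounds concern equal-tailed intervals and a cap on the number of trials. Unequal tails, or a constraint on $E_p(\tau)$ alone, may lead to other rates.

\appendix
\section*{Appendix: Proofs}

We imagine that all $n$ trials are carried out, and put $X=S_n$. The conditional law of $B$ given $X$ does not depend on $p$, and given $B=(t,s)$ we have $X-s\sim Bin(n-t,p)$. Let $f_\theta$ be the $Bin(n,\theta)$ probability function and $\sigma=\sigma_\theta=(n\theta(1-\theta))^{1/2}$. We use the lattice Edgeworth expansions \citep{pe75}, which hold uniformly in the integer $x$ and in $\theta$ in compact subsets of $(0,1)$:
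\begin{align}
\sigma f_\theta(x)&=\phi(y)\Big(1+\frac{1-2\theta}{6\sigma}(y^3-3y)\Big)+O(n^{-1}),& y&=\frac{x-n\theta}{\sigma},\label{local}\\
P_\theta(X<x)&=\Phi(y)+\frac{1-2\theta}{6\sigma}(1-y^2)\phi(y)+O(n^{-1}),& y&=\frac{x-\frac12-n\theta}{\sigma}.\label{edge}
\end{align}
By (\ref{local}), $|f_\theta(x+1)-f_\theta(x)|\le C/n$.

\subsection*{Upper bounds}

\begin{proof}[Proof of Theorem \ref{expansion}]
Given $X$, the sequence $Y_n=X,Y_{n-1},\dots,Y_{n-m}$, where $Y_t=nS_t/t$, is a martingale with increments bounded by 2. The maximal form of Azuma's inequality gives
\begin{equation}\label{azuma}
P(|Y_\tau-X|\ge r\mid X)\le2e^{-r^2/(8m)},\qquad r\ge0.
\end{equation}
Fix $b$ and put $y_0=n\hat p(b)$. Let $A$ be either $\{B\preceq b\}$ or $\{B\prec b\}$, and let
\[
\chi(x)=P(A\mid X=x),\qquad \xi=\sum_{x=0}^n\chi(x)=(n+1)\int_0^1P_p(A)\,dp.
\]
By (b) and (\ref{azuma}),
\[
|\chi(x)-1\{x\le y_0\}|\le2\exp\big(-(|x-y_0|-4)_+^2/(8m)\big).
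\]
Hence $\xi=y_0+O(\sqrt m)$. The function $\chi_0(x)=\min\{1,(\xi-x)_+\}$ also has sum $\xi$, so
\[
\Big|\sum_x(\chi-\chi_0)(x)f_\theta(x)\Big|
=\Big|\sum_x(\chi-\chi_0)(x)\big(f_\theta(x)-f_\theta(\lfloor y_0\rfloor)\big)\Big|\le\frac{Cm}{n}.
\]
Now $\sum\chi_0f_\theta$ is the linear interpolant at $\xi$ of $x\mapsto P_\theta(X<x)$, and interpolating the right side of (\ref{edge}) changes it by $O(n^{-1})$. Thus $P_\theta(A)$ equals the right side of (\ref{edge}) at $x=\xi$, up to $O(m/n)$.

Since $P_\theta(A)$ is monotone in $\theta$, it follows that $p_L$ and $p_U$ are within $O(n^{-1/2})$ of $\hat p$. Let $\xi_+$ and $\xi_-$ correspond to $\{B\preceq b\}$ and $\{B\prec b\}$. Solving $P_\theta(A)=\alpha/2$ and $P_\theta(A)=1-\alpha/2$, respectively, gives
\begin{align*}
np_U&=\xi_+-\tfrac12+z\sigma_{p_U}-(1-2p_U)(z^2-1)/6+O(mn^{-1/2}),\\
np_L&=\xi_--\tfrac12-z\sigma_{p_L}-(1-2p_L)(z^2-1)/6+O(mn^{-1/2}).
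\end{align*}
In particular the limits equal $\hat p\pm z(\hat p\hat q/n)^{1/2}+O(\sqrt m/n)$, and so $\sigma_{p_U}+\sigma_{p_L}=2\sigma_{\hat p}+O((m/n)^{1/2})$. Moreover $\xi_+-\xi_-=(n+1)\pi(b)$ and $\pi(b)\le2/n$. Subtracting the two equations proves (\ref{len}).

Under $P_p$, the estimate $\hat p$ leaves a fixed neighbourhood of $p$ with exponentially small probability, and $E_p|\hat p-X/n|=O(\sqrt m/n)$ by (\ref{azuma}). Taylor's formula then gives $E_p(\hat p\hat q)^{1/2}=(pq)^{1/2}+O(\sqrt m/n)$, and (\ref{elen}) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{parity}]
The stopping point determines $s=S_{n-1}$, and the ordering is regular. If $s$ is even then $\pi(B)=1/n$. If $s$ is odd then $n(n+1)\pi(B)$ equals $s+1$ after a success and $n-s$ after a failure. Therefore $nE_p\,\pi(B)=\frac12+\frac12(p^2+q^2)+O(n^{-1/2})$. Apply Theorem \ref{expansion} with $m=1$.
\end{proof}

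\begin{proof}[Proof of Theorem \ref{sawthm}]
\emph{Regularity.} For $t\ge t_0$ we have $|Y_{t+1}-Y_t|\le2$, so by (\ref{saw}) the path stays in one cell from time $t_0$ to time $\tau$. Consider two paths with $Y_t\le Y'_t$ for all $t$. If their cells differ, or if $\tau=\tau'$, then $B\preceq B'$. Suppose that they share a cell and $\tau<\tau'$. Then $B$ is low, as otherwise the upper path would have stopped too, and so $B\prec B'$. Likewise, if $\tau'<\tau$ then $B'$ is high and $B\prec B'$. This proves (a).

For a point $b=(t,s)$ in cell $j$, put $\zeta(b)=jW+v(t-t_0)$ if $b$ is low and $\zeta(b)=(j+1)W-v(t-t_0)$ if $b$ is high. Then $\zeta$ is nondecreasing in the ordering. The inequality in (\ref{saw}) holds at time $t$ and, if $t>t_0$, fails at time $t-1$. As $v\le1$, this gives $|n\hat p(b)-\zeta(b)|\le2$, which proves (b). It also shows that a cell has at most ten stopping points for each $t$.

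\emph{The probability of a stopping point.} Let $\rho(b)=P(\tau=t\mid S_t=s)$, so that $P_p(B=b)=\rho(b)P_p(S_t=s)$ and $\pi(b)=\rho(b)/(t+1)$. We claim that for $\hat p$ in a compact subset of $(0,1)$ and $k=t-t_0\ge1$,
\begin{equation}\label{rho}
\rho(b)\le C(v+k^{-1/2}).
\end{equation}
Let $b$ be low; the high case is symmetric. Given $S_t=s$, the process $M_i=Y_{t-i}-Y_t+vi$, $0\le i\le k$, has increments bounded by 3, with conditional mean $v$ and conditional variance at least some constant $\gamma\in(0,1)$. The event $\tau=t$ requires $M_1,\dots,M_k>0$.

Put $R=\min\{\sqrt k,\gamma/(2v)\}$. Let $T$ be the first $i\ge1$ with $M_i\notin(0,R)$, or $k$ if there is none. Then $EM_T=vET$, and $EM_T^2\ge\gamma ET$ because $M_i\ge0$ before $T$. Since $(M_T+3)(R+3-M_T)\ge0$,
\[
\gamma ET\le RvET+3R+9,
\]
whence $ET\le CR$. Consequently
\[
\rho(b)\le P(M_T\ge R)+P(T=k)\le\frac{vET+3}{R}+\frac{ET}{k},
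\]
which proves (\ref{rho}).

\emph{Summation.} By (\ref{rho}), the sum of $\rho(b)^2$ over a cell is at most $C(mv^2+\log m)\le C\log m$. Stirling's formula gives $P_p(S_t=s)\le Cn^{-1/2}e^{-n(\hat p-p)^2}$. As $W\le\sqrt n$, the maxima of this bound over the cells sum to at most $C/W$. Points with $\hat p$ outside a fixed neighbourhood of $p$ have exponentially small total probability. Hence $E_p\,\pi(B)\le C\log m/(nW)$, as claimed. The last statement follows from (\ref{elen}).
\end{proof}

\subsection*{From length to the stopping distribution}

\begin{proof}[Proof of Theorem \ref{reduction}]
We follow the Neyman--Pearson approach to expected length \citep{pr61}, keeping the remainder terms. Choose $p_0$ and $r_0>0$ such that $w$ is positive on $\Theta_4$, where $\Theta_i=[p_0-ir_0,p_0+ir_0]$. Write $E_\pi=\int_0^1E_p\,dp$; under this law $X$ is uniform on $\{0,\dots,n\}$. Define
\[
\tilde w(x)=(n+1)\int w(p)f_p(x)\,dp,\qquad
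\Lambda_\theta=\frac{w(\theta)\sigma_\theta}{\phi(z)},\qquad
D_\theta(x)=\Lambda_\theta f_\theta(x)-\tilde w(x).
\]
The first two moments of the beta distribution give $\tilde w(x)=w(x/n)+O(n^{-1})$. Put
\[
Q=\int_0^1\Big(D_\theta(X)_+-D_\theta(X)1\{p_L\le\theta\le p_U\}\Big)d\theta,
\]
and note that the integrand is nonnegative. By Fubini's theorem,
\begin{equation}\label{np}
\int E_p(L)w(p)\,dp=E_\pi\big(\tilde w(X)L\big)
=\int_0^1\frac{\Lambda_\theta P_\theta(p_L\le\theta\le p_U)-\sum_xD_\theta(x)_+}{n+1}\,d\theta+E_\pi Q.
\end{equation}

\emph{Step 1: the main term.} We show that, uniformly in $\theta$,
\begin{equation}\label{dual}
\sum_xD_\theta(x)_+\le(1-\alpha)\Lambda_\theta-2z\sigma w(\theta)+Cn^{-1/2}.
\end{equation}
Let $C_0$ be a large constant. If $w(\theta)\le C_0/n$, every term in (\ref{dual}) is $O(n^{-1/2})$. Otherwise put $\beta=(nw(\theta))^{-1/2}$, so that $c/\sigma\le\beta\le C_0^{-1/2}$, and let $y=(x-n\theta)/\sigma$. Since $w\ge0$, we have $(w')^2\le2w\sup|w''|$. Together with (\ref{local}), this gives
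\[
D_\theta(x)/w(\theta)=\phi(y)/\phi(z)-1+\psi(y)+O\big(\beta^2(1+y^2)\big),
\]
where $\psi$ is odd and $|\psi'|\le C\beta$.

For small $c$ and large $C_0$, the right side is negative when $z+1\le|y|\le c/\beta$. By Chebyshev's inequality, the terms with $|y|>c/\beta$ contribute $O(\sigma\beta^2)$ to $\sum D_\theta(x)_+/w(\theta)$. For $|y|\le z+1$, the sign of $D_\theta(x)$ is that of $z-|y|$, except at $O(\sigma\beta)$ points where $D_\theta(x)/w(\theta)=O(\beta)$. Hence
\[
\sum_x\frac{D_\theta(x)_+}{w(\theta)}=\sum_{x:\,|y|\le z}\Big(\frac{\phi(y)}{\phi(z)}-1\Big)+\sum_{x:\,|y|\le z}\psi(y)+O(\sigma\beta^2).
\]
The function $(\phi/\phi(z)-1)_+$ is continuous and its derivative has bounded variation, so the first sum is $\sigma((1-\alpha)/\phi(z)-2z)+O(1/\sigma)$. The second is $O(\beta)$, because $\psi$ is odd. Both errors are $O(\sigma\beta^2)$, and $w(\theta)\sigma\beta^2\le n^{-1/2}$. This proves (\ref{dual}).

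Let $g(\theta)=\alpha/2-P_\theta(p_U<\theta)\ge0$. The coverage is at least $1-\alpha+g(\theta)$, so (\ref{np}) and (\ref{dual}) yield
\begin{equation}\label{two}
n^{3/2}\Delta+C\ge cn\int_{\Theta_4}g(\theta)\,d\theta+n^{3/2}E_\pi Q.
\end{equation}

\emph{Step 2: unused trials.} Let $\bar p(x)=x/n+z\sigma_{x/n}/n$ and
\[
Z=\min\{n^2(p_U-\bar p(X))^2,\,n\}\,1\{X/n\in\Theta_3\}.
\]
For $X/n\in\Theta_3$, use the coordinate $\theta=X/n+y\sigma_{X/n}/n$, in which the interval is $[y_L,y_U]$. For $|y|\le z+1$,
\[
D_\theta(X)=w(X/n)\big(\phi(y)/\phi(z)-1\big)+O(n^{-1/2}).
\]
Put $\eta=\min\{|y_U-z|,z,1\}$. If $y_U<z$ or $y_L>z$, the interval misses $(z-\eta,z)$. Otherwise it contains $(z,z+\eta)$. In both cases, integrating over that range gives $Q\ge n^{-1/2}(c\eta^2-C\eta n^{-1/2})$. It follows that
\begin{equation}\label{QZ}
n^{3/2}Q\ge cZ-C.
\end{equation}

The increments of $n\bar p(x)$ are at least $1/2$ for $x/n\in\Theta_3$. Under $P_p$ with $p\in\Theta_1$, and given $B$, each value of $X$ has probability at most $C(n-\tau+1)^{-1/2}$. So if $n-\tau$ exceeds a suitable constant and $c$ is small, the event
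\[
\{X/n\in\Theta_3,\ n|p_U-\bar p(X)|\le c(n-\tau)^{1/2}\}
\]
has conditional probability at most $1/2$. Since $P_p(X/n\notin\Theta_3)$ is exponentially small,
\begin{equation}\label{unused}
E_p(n-\tau)\le C(E_pZ+1),\qquad p\in\Theta_1.
\end{equation}

\emph{Step 3: collisions.} Call $b=(t,s)$ \emph{good} if $t\ge n-\sqrt n$, $\hat p\in\Theta_2$ and $|p_U(b)-\hat p|\le(z+2)n^{-1/2}$. For $p\in\Theta_1$, the other points contribute to $n\sum_bP_p(B=b)^2$ as follows.
\begin{itemize}
\item Those with $t<n/2$ contribute at most $nP_p(\tau<n/2)\le2E_p(n-\tau)$.
\item Those with $n/2\le t<n-\sqrt n$ have $P_p(B=b)\le Cn^{-1/2}$. They contribute at most $C\sqrt nP_p(\tau<n-\sqrt n)\le CE_p(n-\tau)$.
\item For the rest, $|X/n-\hat p|\le n^{-1/2}$. Either $\hat p\notin\Theta_2$, which is exponentially unlikely, or $Z=n$. They contribute at most $E_pZ+C$.
\end{itemize}
In view of (\ref{two})--(\ref{unused}), it remains to prove
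\begin{equation}\label{good}
\int_{\Theta_4}g(\theta)\,d\theta\ge c\sum_{b\text{ good}}\int_0^1P_p(B=b)^2\,dp.
\end{equation}

For good $b$, let $\omega_b=\min\{P_\theta(B=b):|\theta-p_U(b)|\le n^{-1/2}\}$. Since $P_p(B=b)$ is proportional to $p^sq^{t-s}$, we have $\omega_b\ge cP_{\hat p}(B=b)$ and $P_p(B=b)\le P_{\hat p}(B=b)e^{-2t(p-\hat p)^2}$. Thus
\begin{equation}\label{omega}
\int_0^1P_p(B=b)^2\,dp\le Cn^{-1/2}\omega_b^2.
\end{equation}
By the Cauchy--Schwarz inequality, the probability of any event has derivative at most $C_1\sqrt n$ in absolute value on $\Theta_4$, for some $C_1\ge1$. By continuity, $P_{\theta'}(p_U\le\theta')\le\alpha/2$ for $\theta'<1$. Hence, for $\theta\le\theta'$ in $\Theta_4$,
\[
g(\theta)\ge P_\theta(\theta\le p_U\le\theta')-C_1\sqrt n(\theta'-\theta).
\]
Attach to each good $b$ the window $[p_U(b)-\omega_b/(2C_1\sqrt n),\,p_U(b)]\subset\Theta_4$. If $\theta$ lies in some window, take $\theta'$ to be the largest right endpoint of the windows containing it. The last inequality then shows that $g(\theta)$ is at least half the sum of $\omega_b$ over these windows. Integration gives $\int_{\Theta_4}g\ge\sum_b\omega_b^2/(4C_1\sqrt n)$, and (\ref{good}) follows from (\ref{omega}).
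\end{proof}

\subsection*{The collision inequality}
Fix a deterministic plan and $p$. The constants in this part depend only on a lower bound for $pq$. For $x\in\mathbb Z$ define
\[
u_t(x)=120\sqrt n\,P_p(S_t=x,\tau>t),\qquad
\mu_t(x)=120\sqrt n\,P_p(B=(t,x)),\qquad
\varepsilon=\sum_{t,x}\mu_t(x)^2.
\]
The \emph{edges} at time $t$ are the pairs $e_x^t=(u_t(x-1),u_t(x))$. For an edge $e=(r,s)$, put $\bar e=pr+qs$. Because the plan is deterministic,
\begin{equation}\label{all}
\big(u_{t+1}(x),\mu_{t+1}(x)\big)\quad\text{is either}\quad(\bar e_x^t,0)\quad\text{or}\quad(0,\bar e^t_x).
\end{equation}
The \emph{flux} of $e$ through the level $\nu$ is
\[
J_\nu(e)=p(r-\nu)_++q(s-\nu)_+-(\bar e-\nu)_+.
\]
As a function of $\nu$, it is a tent of height $pq|s-r|$ supported between $r$ and $s$.

The total flux through level 4 must be large, since all mass is eventually absorbed. Lemma \ref{steep} shows that little of it can pass along steep edges. Lemma \ref{valleys} shows that little can pass into narrow valleys of $u_t$, and that each wide valley adds a logarithm to $\varepsilon$.

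Let $a\ge0$, and let $h$ be measurable with $0\le h(\lambda)\le\lambda_+$. Write $\langle r,s\rangle=\int_r^sh$ if $r<s$ and $\langle r,s\rangle=0$ otherwise. This bracket satisfies the triangle inequality. For $e=(r,s)$ define
\begin{align*}
F(e)&=\langle r+pa,s-qa\rangle+\langle s+qa,r-pa\rangle,\\
F^L(e)&=\langle r,\bar e-qa\rangle+\langle\bar e+qa,r\rangle,\\
F^R(e)&=\langle\bar e+pa,s\rangle+\langle s,\bar e-pa\rangle.
\end{align*}
All three vanish if $|s-r|\le a$, and they involve $h$ only between $r$ and $s$.

\begin{lemma}\label{step}
$F(e_x^{t+1})\le F^R(e^t_{x-1})+F^L(e_x^t)+C\big(\mu_{t+1}(x-1)^2+\mu_{t+1}(x)^2\big)$, with $C$ independent of $a$ and $h$.
\end{lemma}

\begin{proof}
Let $r'=\bar e^t_{x-1}$, $s'=\bar e_x^t$ and $s=u_t(x-1)$. By (\ref{all}), the new edge is $(r',s')$, $(0,s')$, $(r',0)$ or $(0,0)$. In the first case, apply the triangle inequality through $s$ to both brackets of $F$. In the second,
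\[
F(0,s')=\langle pa,s'-qa\rangle\le\langle pa,s\rangle+F^L(e^t_x).
\]
The bracket on the right vanishes unless $s>pa$. In that case $r'\ge qs>pqa$, and
\[
\langle pa,s\rangle\le\langle pa,r'+pa\rangle+\langle r'+pa,s\rangle\le(1+1/q)(r')^2+F^R(e_{x-1}^t),
\]
where $r'=\mu_{t+1}(x-1)$. The third case is symmetric and the fourth is trivial.
\end{proof}

\begin{lemma}\label{split}
The quantity $\delta_h(e)=F^L(e)+F^R(e)-F(e)$ is linear in $h$. It vanishes if $a=0$, or if $h$ is affine between $r$ and $s$. For $h(\lambda)=(\lambda-\nu)_+$, its value $\delta_\nu(e)$ satisfies
\[
a\big(J_\nu(e)-a/2\big)_+\le\delta_\nu(e)\le aJ_\nu(e).
\]
\end{lemma}

\begin{proof}
If $|s-r|\le a$, then $\delta_h=0$ and $J_\nu\le a/4$. By symmetry we may therefore assume $s-r>a$. Then
\[
\delta_h=\int_{\bar e+pa}^s\big(h(\lambda)-h(\lambda-qa)\big)d\lambda-\int_r^{\bar e-qa}\big(h(\lambda+pa)-h(\lambda)\big)d\lambda.
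\]
The two ranges have lengths $p(s-r-a)$ and $q(s-r-a)$. So $\delta_h=0$ if $a=0$ or $h$ is affine. If $h$ is convex, comparison with its slope at $\bar e+(p-q)a$ gives $\delta_h\ge0$. We also have
\begin{align*}
a\big(ph(r)+qh(s)-h(\bar e)\big)-\delta_h
={}&\int_0^{pa}\big\{[h(\bar e+y)-h(\bar e)]-[h(r+y)-h(r)]\big\}dy\\
&+\int_0^{qa}\big\{[h(s)-h(s-y)]-[h(\bar e)-h(\bar e-y)]\big\}dy.
\end{align*}
For $h(\lambda)=(\lambda-\nu)_+$, both integrands lie in $[0,y]$. Hence $0\le aJ_\nu-\delta_\nu\le a^2/2$.
\end{proof}

\begin{lemma}\label{steep}
For $t_0\ge n/2$ and $a>0$,
\[
\sum_{t=t_0}^{n-1}\sum_x\big(J_4(e_x^t)-a/2\big)_+\le C(\varepsilon+1)/a.
\]
\end{lemma}

\begin{proof}
Take $h(\lambda)=\min\{\lambda_+,4\}$, so that $\delta_h=-\delta_4$. Summing Lemma \ref{step} over $x$ and $t$ and using Lemma \ref{split}, we get
\[
a\sum_{t=t_0}^{n-1}\sum_x\big(J_4(e_x^t)-a/2\big)_+\le\sum_xF(e_x^{t_0})+C\varepsilon.
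\]
Since $t_0\ge n/2$, we have $u_{t_0}\le C_2$ for a constant $C_2$. Thus $F(e_x^{t_0})\le F_0(e_x^{t_0})$, where $F_0$ is defined like $F$ but with $a=0$ and $h(\lambda)=\lambda_+1\{\lambda\le C_2\}$. The same two lemmas give
\[
\sum_xF_0(e_x^{t_0})\le\sum_xF_0(e_x^0)+C\varepsilon\le C_2^2+C\varepsilon,
\]
because $u_0$ is supported on at most one point.
\end{proof}

A \emph{valley} at time $t$ is a maximal interval of integers on which $u_t<4$. The edges of a valley $I=[i,j]$ are $e_i^t,\dots,e^t_{j+1}$, and distinct valleys have no edge in common. Its \emph{inflow} $J(I)$ is the sum of $J_4$ over its edges. Only the two outermost edges contribute, and $J(I)\le8$. The next proof uses the fact, familiar from Sturm's theory of sign changes, that smoothing cannot split a valley.

\begin{lemma}\label{valleys}
One can assign a number $a_I\in(0,1/8]$ to every bounded valley $I$ at every time so that, with $\mathcal I_t$ the set of bounded valleys at time $t$,
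\[
\max_t\sum_{I\in\mathcal I_t}\log\frac1{8a_I}\le C\varepsilon
\qquad\text{and}\qquad
\sum_t\sum_{I\in\mathcal I_t}a_IJ(I)\le C\varepsilon.
\]
\end{lemma}

\begin{proof}
For $\lambda\ge0$ take
\[
h(\lambda)=\lambda-2\int_1^2(\lambda-\nu)_+d\nu+(\lambda-3)_+,\qquad
\Psi_0(\lambda)=\tfrac12(4-\lambda)_++\tfrac14\int_1^3(\nu-\lambda)_+d\nu,
\]
and $\Psi=\Psi_0+h$. The function $h$ is 1-Lipschitz, satisfies $0\le h(\lambda)\le\lambda$ and vanishes on $[3,\infty)$. We have $\Psi_0\ge1/2$ on $[0,3]$, $\Psi=0$ on $[4,\infty)$ and $\Psi=3$ on $[0,1]$. The last property implies
\begin{equation}\label{psi}
\Psi(0)\le\Psi(\lambda)+3\lambda^2.
\end{equation}
For $I\in\mathcal I_t$ and $0<a\le1/8$, define the following sums over the edges $e=(r,s)$ of $I$:
\[
G_a(I)=\sum_e\big(F(e)+ap\Psi(r)+aq\Psi(s)\big),\qquad
\tilde G_a(I)=\sum_e\big(F^L(e)+F^R(e)+a\Psi(\bar e)\big).
\]
Let $k_I$ be the number of $x\in I$ with $u_t(x)<3$.

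\emph{Step 1: the choice of $a_I$.} The function $a\mapsto F(e)$ is Lipschitz, and almost everywhere
\[
\partial_aF(e)\ge-ph(r)-qh(s)-a1\{\min(r,s)<3\}.
\]
Hence $\partial_aG_a(I)\ge\sum_{x\in I}\Psi_0(u_t(x))-2ak_I\ge k_I/4$. In particular $G_a(I)$ is nondecreasing in $a$. With $\kappa=pq/32$, let $a_I$ attain the minimum in
\[
V(I)=1+\min_{0<a\le1/8}\Big(G_a(I)+\kappa\log\frac1{8a}\Big).
\]
The function being minimised is strictly increasing where $ak_I>4\kappa$. Therefore $a_Ik_I\le pq/8$.

\emph{Step 2: smoothing.} We claim that
\begin{equation}\label{smooth}
\tilde G_a(I)\le G_a(I)-\tfrac a2J(I)\qquad\text{for }a\le a_I.
\end{equation}
Let $l_e$ and $l'_e$ be the lengths of the parts of $[1,3]$ and $[1,2]$, respectively, that lie between $r$ and $s$. By Lemma \ref{split},
\[
\delta_h(e)=-2\int_1^2\delta_\nu(e)\,d\nu+\delta_3(e)\le a\big(ph(r)+qh(s)-h(\bar e)\big)+a^2l_e'.
\]
The tent shape of $J_\nu$ gives
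\[
p\Psi_0(r)+q\Psi_0(s)-\Psi_0(\bar e)=\tfrac12J_4(e)+\tfrac14\int_1^3J_\nu(e)\,d\nu\ge\tfrac12J_4(e)+\tfrac{pq}8l_e^2.
\]
Consequently
\[
\tilde G_a(I)\le G_a(I)-\tfrac a2J(I)+a^2\sum_el'_e-\tfrac{apq}8\sum_el_e^2.
\]
If $\sum l'_e=0$ we are done. Otherwise $u_t$ falls below 2 in $I$ and is at least 4 on both sides of $I$, so $\sum l_e\ge2$. At most $2k_I$ edges have $l_e>0$. Thus $\sum l_e^2\ge(\sum l_e)^2/(2k_I)\ge\sum l'_e/k_I$, and (\ref{smooth}) follows from $ak_I\le pq/8$.

\emph{Step 3: parents.} Call a valley $I$ at time $t$ a \emph{parent} of a valley $K$ at time $t+1$ if $e_x^t$ is an edge of $I$ for some $x\in K$. If $I=[i,j]$, then $u_{t+1}(x)<4$ for $i<x\le j$. So the $x\in[i,j+1]$ with $u_{t+1}(x)<4$ are consecutive, and $I$ is a parent of at most one valley. For the same reason, an unbounded valley is not a parent of a bounded one.

We claim that for $K=[k,l]\in\mathcal I_{t+1}$,
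\begin{equation}\label{parent}
G_a(K)\le\sum_{I\text{ parent of }K}\tilde G_a(I)+C\sum_{x\in K}\mu_{t+1}(x)^2.
\end{equation}
Indeed, $\mu_{t+1}$ vanishes at $k-1$ and $l+1$. By Lemma \ref{step} and (\ref{psi}), $G_a(K)$ is therefore at most
\[
F^R(e^t_{k-1})+\sum_{x\in K}\big(F^L(e_x^t)+F^R(e_x^t)+a\Psi(\bar e_x^t)\big)+F^L(e_{l+1}^t)+C\sum_{x\in K}\mu_{t+1}(x)^2.
\]
A term of the middle sum vanishes unless $e_x^t$ has an endpoint below 4, and then $e_x^t$ is an edge of a parent. Since $\bar e^t_{k-1}\ge4$, the first term vanishes unless $u_t(k-1)<3$. In that case $e^t_{k-1}$ and $e^t_k$ are edges of the same valley, which is a parent. The term $F^L(e^t_{l+1})$ is treated in the same way. This proves (\ref{parent}).

\emph{Step 4: accounting.} We show that
\begin{equation}\label{V}
V(K)\le\sum_{I\text{ parent of }K}\Big(V(I)-\tfrac{a_I}2J(I)\Big)+C\sum_{x\in K}\mu_{t+1}(x)^2.
\end{equation}
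If $K$ has no parent, then $\mu_{t+1}\ge4$ on $K$, and (\ref{V}) follows from (\ref{parent}) with $a=1/8$. Otherwise let $I^*$ be a parent with the smallest $a_I$, and use $a=a_{I^*}$ in the definition of $V(K)$ and in (\ref{parent}). By (\ref{smooth}),
\[
1+\kappa\log\frac1{8a}+\tilde G_a(I^*)\le V(I^*)-\tfrac a2J(I^*).
\]
Every other parent satisfies
\[
\tilde G_a(I)\le G_a(I)\le G_{a_I}(I)\le V(I)-1\le V(I)-\tfrac{a_I}2J(I).
\]
This proves (\ref{V}).

Finally, $V(I)-a_IJ(I)/2\ge0$ for every $I$, and $\mathcal I_0$ and $\mathcal I_n$ are empty. Summing (\ref{V}) over $K$ and over $t<T$ gives, for each $T\le n$,
\[
\sum_{I\in\mathcal I_T}V(I)+\tfrac12\sum_{t<T}\sum_{I\in\mathcal I_t}a_IJ(I)\le C\varepsilon.
\]
As $V(I)\ge\kappa\log(1/(8a_I))$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{collision}]
Let $N=(n\log n)^{1/3}$ and $m=\lceil4E_p(n-\tau)\rceil+1$. Suppose that $m\le\eta N$ and $\varepsilon+1\le\eta N$, where $\eta\le1$. It suffices to show that $\eta$ is bounded away from zero.

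Put $t_0=n-m\ge n/2$. By Markov's inequality, $\sum_xu_{t_0}(x)\ge90\sqrt n$. By Chebyshev's inequality, the points with $|x-pt_0|>2\sqrt n$ contribute at most $8\sqrt n$ to this sum. There are at most $5\sqrt n$ other points, so $\sum_x(u_{t_0}(x)-4)_+\ge60\sqrt n$. By (\ref{all}), the sum $\sum_x(u_t(x)-4)_+$ decreases in one step by
\[
\sum_xJ_4(e_x^t)+\sum_x(\mu_{t+1}(x)-4)_+,
\]
and it vanishes at $t=n$. With Lemma \ref{steep}, we obtain for every $a>0$
\begin{equation}\label{mass}
60\sqrt n\le\varepsilon+\frac{C(\varepsilon+1)}a+\sum_{t=t_0}^{n-1}\sum_x\min\{J_4(e_x^t),a/2\}.
\end{equation}

An edge with $J_4>0$ is an outermost edge of a valley. At each time, at most two such edges belong to unbounded valleys. By Lemma \ref{valleys}, the bounded valleys with $8a_I\ge n^{-1/12}$ have total inflow at most $C\varepsilon n^{1/12}$ over all times, and at each time there are at most $C\varepsilon/\log n$ other bounded valleys. The double sum in (\ref{mass}) is therefore at most
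\[
C\varepsilon n^{1/12}+Cma(1+\varepsilon/\log n).
\]
Take $a=N/\sqrt n$. Since $N^3=n\log n$, (\ref{mass}) becomes $60\sqrt n\le C\eta\sqrt n+o(\sqrt n)$. Hence $\eta\ge c$.
\end{proof}

\subsection*{The optimal orders}

\begin{proof}[Proof of Theorem \ref{main}]
The statement for deterministic plans follows from Theorems \ref{sawthm}, \ref{reduction} and \ref{collision}. Theorem \ref{expansion}, applied to a fixed sample, gives the upper bound for simple plans. Next, let $\tau$ be independent of the trials and uniform on $\{n-m+1,\dots,n\}$, with $m=\lceil n^{1/4}\rceil$. The ordering by $\hat p$, with ties broken by $t$, is regular, and $\pi(b)=1/(m(t+1))$. Theorem \ref{expansion} gives $\Delta=O(n^{-5/4})$.

By Theorem \ref{reduction}, it remains to show that $\Gamma(p)\ge cn^{1/4}$ for all plans and $\Gamma(p)\ge c\sqrt n$ for simple plans. We may assume that $E_p(n-\tau)\le\sqrt n$. Let $m=\lceil4E_p(n-\tau)\rceil+1$. With probability at least $1/2$, we have $\tau>n-m$ and $|S_\tau-np|\le\sqrt n+m$. If $H$ stopping points satisfy these inequalities, then $\sum_bP_p(B=b)^2\ge1/(4H)$. For any plan $H\le Cm\sqrt n$, and so $\Gamma(p)+1\ge c(m+\sqrt n/m)\ge cn^{1/4}$.

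In a simple plan, a stopping point $(t,s)$ lies below all continuation values at time $t$ or above all of them. In the first case every later stopping point has more than $s$ successes. In the second, every later stopping point has more than $t-s$ failures. Points of the first kind thus have distinct values of $s$, and points of the second kind have distinct values of $t-s$. Hence $H\le C\sqrt n$ and $\Gamma(p)\ge c\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{size}]
The optimal average length $2zR_wn^{-1/2}+\Delta_n$ is nonincreasing in $n$, since a plan of size $n$ also has size $n+1$. By Theorem \ref{main} it is positive and tends to zero, so $n(d)\to\infty$ as $d\to0$. It is at most $d$ exactly when
\[
n\ge n_0(d)\big(1+\sqrt n\,\Delta_n/(2zR_w)\big)^2.
\]
This holds at $n=n(d)$ and fails at $n(d)-1$. Therefore $n(d)\sim n_0(d)\asymp d^{-2}$ and $n(d)-n_0(d)\asymp n(d)^{3/2}\Delta_{n(d)}$. Theorem \ref{main} now gives the three orders.
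\end{proof}

\end{document}
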